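\documentclass[12pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\Var{\operatorname{Var}}\def\tr{\operatorname{tr}}\def\diag{\operatorname{diag}}
\def\SR{\mathrm{SR}}\def\tg{\mathrm{tg}}
\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}\def\cS{\mathcal{S}}\def\cK{\mathcal{K}}
\def\bmu{\bm{\mu}}\def\bS{\bm{\Sigma}}\def\bbe{\bm{\beta}}\def\bth{\bm{\vartheta}}
\def\bP{\mathbf{P}}\def\bZ{\mathbf{Z}}\def\bC{\mathbf{C}}\def\bA{\mathbf{A}}
\def\bI{\mathbf{I}}\def\bM{\mathbf{M}}\def\bV{\mathbf{V}}\def\bJ{\mathbf{J}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}\def\bb{\mathbf{b}}\def\br{\mathbf{r}}

\begin{document}
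\title{\bf On the Cost of an Unknown Covariance Matrix in\\ Multiperiod Mean-Variance Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reference-regulated multiperiod mean-variance policies of Deng, Gao and Wang (2026) use a covariance estimate that is fixed when trading starts. We determine how much better any policy can do when the returns of $p$ assets are i.i.d.\ Gaussian with known mean $\bmu$ and unknown covariance $\bS$. Let $\theta=\bmu^\top\bS^{-1}\bmu$, and define efficiency as the out-of-sample Sharpe ratio divided by that of an investor who knows $\bS$. For fixed $p\ge3$ and a fixed sample size, the efficiency of every reference-regulated policy decays exponentially in the horizon $T$ for typical $\bS$. For fixed $p\ge2$ and $\theta$ in a known compact interval, we construct a policy whose efficiency is at least $T^{-\Gamma-o(1)}$ in probability, where
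\[
\Gamma=\frac{(p-1)\theta}{2(1+\theta)}+\frac{\theta}{1+2\theta+3\theta^2}.
\]
No policy improves this exponent outside a set of covariance matrices of vanishing measure. When $\theta$ is known we obtain two further results. The minimax efficient frontier has a closed form for every sample size, dimension and horizon. If one of $K$ reference portfolios is efficient, the attainable efficiencies are described by $\sum_je_j^{1+1/\theta}\le1$, in the limit of a long horizon and then of small tracking errors among the references.
\end{abstract}

\section{Introduction}

Feedback changes the scale of what a mean-variance (MV) investor can achieve. If the best one-period squared Sharpe ratio is $\theta$, the policy of \citet{LN} gives terminal wealth a squared Sharpe ratio of $(1+\theta)^T-1$ after $T$ periods. This policy requires the true return moments, and errors in them compound along with the gains.

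\citet{DGW} address the problem with the reference-regulated mean-variance (RRMV) policy, which penalizes deviations from a reference portfolio. They compute its limiting out-of-sample Sharpe ratio in two settings. In one of them the mean is known and the covariance matrix is estimated. There they find that both the penalty and the reference help, but that the gain from the penalty, as a fraction of the maximum Sharpe ratio, fades as the horizon grows (their Section~3.3.2). This raises two questions. How much of the remaining loss is unavoidable? And how much can reference portfolios contribute when they are used as well as possible?

We answer these questions in the same setting, with i.i.d.\ Gaussian returns and a known mean, allowing all nonanticipating policies. Write $p$ for the number of assets, $n$ for the sample size and $g=\theta/(1+\theta)$. The \emph{efficiency} of a policy is its out-of-sample Sharpe ratio as a fraction of the maximum.

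First, we show that tuning cannot repair the RRMV policy at long horizons. For fixed $n$ and $p\ge3$, its efficiency is exponentially small in $T$ for typical covariance matrices, however the penalties and references are chosen from the history (Proposition~\ref{prop:frozen}).

Second, for known $\theta$ we find the exact minimax efficient frontier (Theorem~\ref{thm:frontier}). With moments taken over both past and future returns, the best guaranteed tradeoff between mean and variance is obtained by replacing $(1+\theta)^T$ with
\[
\prod_{n\le m<n+T,\ m>p}\Big(1+\theta\,\frac{m-p}{m-1}\Big).
\]
The formula is nonasymptotic, so it covers every high-dimensional regime.

Third, for known $\theta$ we find the cost of not knowing which of $K$ references is efficient (Theorem~\ref{thm:kraft}). Let $e_j$ be the efficiency when reference $j$ is the right one. In the limit of long horizons and then of nearby references, the attainable vectors are those with $\sum_je_j^{1/g}\le1$. The best guarantee is therefore $K^{-g}$, in any dimension.

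Finally, we allow $\theta$ to be unknown. For fixed $n$ and $p$, and $\theta$ in a known compact interval, an explicit policy has efficiency at least $T^{-\Gamma-o(1)}$ in probability, where
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\theta)=\frac{(p-1)\theta}{2(1+\theta)}+\frac{\theta}{1+2\theta+3\theta^2}.
\end{equation}
No policy has a smaller exponent outside a set of covariance matrices of vanishing measure (Theorem~\ref{thm:rate}). The exponential loss of the RRMV policy can thus be reduced to a polynomial loss of order $\Gamma$, and no further.

\subsection{Related Literature}

The closest work is \citet{DGW}, which evaluates one family of policies and gives no bound for other policies beyond the known-parameter maximum. Learning during dynamic MV investment has been studied in continuous time. \citet{DNP} solve the Bayesian problem with unknown drift and known covariance, and \citet{HJZ} and \citet{CYZ} give Sharpe ratio guarantees for reinforcement learning algorithms. For a single period, \citet{Pav} bounds the expected Sharpe ratio of estimated portfolios. We are not aware of an earlier sharp bound over all multiperiod policies under covariance uncertainty.

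For $T=1$, Theorem~\ref{thm:frontier} is essentially the minimaxity of least squares with a random design \citep{Stein,Mourtada}, read through the regression form of the portfolio problem \citep{KM}. Our proof for general $T$ uses recursive residuals \citep{BDE} and the Hunt--Stein invariance method, whose sequential version is due to \citet{Kiefer}.

The other two theorems borrow ideas from information theory. A lower bound valid for most parameter values is modeled on \citet{Rissanen}, and a polynomial loss recalls the universal portfolio of \citet{Cover}. Power means arise in coding with exponential costs \citep{Campbell,YAV}, and exponential weighting with a potential function goes back to \citet{Vovk}. Ratios of variances appear in the regret of plug-in codes \citep{GR}. Multiplying the likelihood by a function of the optimal value is an idea of \citet{KB}. These results do not apply directly here, because the MV loss is an expected product whose factors depend on the policy.

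\subsection{Paper Organization and Notations}

Section~\ref{sec:model} sets up the model and treats the RRMV class. Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:concl} concludes. The proofs are in the Supplementary Material.

Vectors and matrices are in bold. We write $\|\bx\|$ for the Euclidean norm, $\|\bx\|_{\bC}^2=\bx^\top\bC\bx$ and $x_+=\max(x,0)$. Throughout, $p\ge2$, $d=p-1$ and $g=\theta/(1+\theta)$.

\section{Market Model and Multiperiod MV Portfolios}\label{sec:model}

\subsection{Policies and out-of-sample efficiency}

The excess returns $\bP_t\in\mathbb R^p$, $t\ge-n$, are i.i.d.\ $\mathcal N(\bmu,\bS)$. The mean $\bmu\ne\mathbf 0$ is known, $\bS\succ0$ is unknown, and $\theta=\bmu^\top\bS^{-1}\bmu$. The history is $\cH=(\bP_{-n},\dots,\bP_{-1})$, and $\cF_t$ is generated by the returns before time $t$.

A \emph{policy} chooses holdings $\bu_t$ as Borel functions of those returns. It may depend on $T$. Wealth follows $X_{t+1}=rX_t+\bP_t^\top\bu_t$ with $r>0$. We work with the discounted gain
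\[
G_t=r^{-t}X_t-X_0=\sum_{s=0}^{t-1}\bv_s^\top\bP_s,\qquad \bv_s=r^{-s-1}\bu_s .
\]
As in \citet{DGW}, the out-of-sample Sharpe ratio is conditional on the history:
\[
\SR=\frac{\E[G_T\mid\cH]}{\sqrt{T\Var(G_T\mid\cH)}},\qquad
\SR_{\max}=\sqrt{\frac{(1+\theta)^T-1}{T}} .
\]
The efficiency is $e_T=e_T(\bS,\cH)=\SR/\SR_{\max}$. We set it to zero if the conditional second moment is infinite or the conditional mean is not positive. We also use the normalized shortfall from a unit target,
\[
R_t=(1+\theta)^t\,\E[(1-G_t)^2\mid\cH].
\]
The following facts are standard \citep{LN,Cerny}.

\begin{lemma}\label{lem:basic}
(a) For every policy and real $\lambda$, $\E[(\lambda-G_{t+1})^2\mid\cF_t]\ge(\lambda-G_t)^2/(1+\theta)$.

(b) For every nonzero square-integrable $G$, $\inf_{\lambda\ne0}\lambda^{-2}\E(\lambda-G)^2=\Var(G)/\E G^2$.

(c) For every policy, $R_T^{-1}-(1+\theta)^{-T}\le e_T^2\le1$.
\end{lemma}

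Choose a basis of portfolios in which the first has mean one and the other $d$ have mean zero. In this basis a return vector is $(1+Y,\bZ)$, where
\begin{equation}\label{eq:reg}
\bZ\sim\mathcal N(\mathbf 0,\bC),\qquad Y\mid\bZ\sim\mathcal N(\bbe^\top\bZ,1/\theta).
\end{equation}
Indeed, the portfolios with mean one are $(1,-\bb)$, their variances are $\Var(Y\mid\bZ)+\|\bb-\bbe\|_{\bC}^2$, and the smallest of these is $1/\theta$. The efficient portfolio is $(1,-\bbe)$, and $\bS\mapsto(\theta,\bbe,\bC)$ is a diffeomorphism.

A policy designed for one guess of $\bS$ is fully efficient if the guess is right, so no nontrivial bound can hold at every $\bS$. To describe \emph{typical} $\bS$, fix any distribution with a Lebesgue density on the positive definite matrices. Let $\PP_*$ be the joint law of a matrix $\bS$ drawn from it and a history generated with that matrix. Policies may depend on this distribution.

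\subsection{The limitation of frozen policies}

Call a policy \emph{frozen} if $\bu_t=\mathbf a_t+X_t\bb_t$, where the vectors $\mathbf a_t$ and $\bb_t$ are functions of $\cH$. Every RRMV policy is frozen \citep[Theorem~2]{DGW}. This includes policies with shrinkage estimates, data-dependent references and penalties chosen by validation.

\begin{proposition}\label{prop:frozen}
Fix $n\ge0$ and $p\ge3$. For every $\epsilon>0$ there is $c>0$ such that $\PP_*\{e_T>\exp(-cT)\}\le\epsilon$ for every $T$ and every frozen policy.
\end{proposition}

\section{Statistical Limits of Out-of-Sample Performance}\label{sec:main}

Number the observations chronologically as $(Y_i,\bZ_i)$, $i\ge1$, so that $m=n+t$ of them are available at time $t$. Let $\bA_m=\sum_{i\le m}\bZ_i\bZ_i^\top$. For $m\ge d$ define
\[
\hat\bbe_m=\bA_m^{-1}\sum_{i\le m}\bZ_iY_i,\qquad
L_m=1+\bZ_{m+1}^\top\bA_m^{-1}\bZ_{m+1},\qquad
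\xi_m=\frac{Y_{m+1}-\hat\bbe_m^\top\bZ_{m+1}}{\sqrt{L_m}} .
\]
The portfolio $\hat\bw_m=(1,-\hat\bbe_m)$ is the sample MV portfolio scaled to have mean one. Its next return is $1+\sqrt{L_m}\,\xi_m$. Successive portfolios share almost all of their data, yet their returns are independent.

\begin{lemma}\label{lem:indep}
The variables $\xi_m$ and $L_m$, $m\ge d$, are mutually independent. Moreover, $\xi_m\sim\mathcal N(0,1/\theta)$, and $\E L_m=(m-1)/(m-p)$ for $m>p$.
\end{lemma}

\subsection{Scenario (i): known $\theta$ and no reference}

Let $\cS_\theta=\{\bS\succ0:\bmu^\top\bS^{-1}\bmu=\theta\}$. Put $\theta^{(m)}=\theta(m-p)/(m-1)$ for $m>p$ and $\theta^{(m)}=0$ otherwise, and let
\[
\Pi=\prod_{m=n}^{n+T-1}\big(1+\theta^{(m)}\big).
\]
In the next theorem, moments are taken over both the history and the future returns.

\begin{theorem}\label{thm:frontier}
Let $n\ge0$, $T\ge1$, $\theta>0$ and $X_\tg>r^TX_0$. Consider the policies with $\E X_T\ge X_\tg$ for all $\bS\in\cS_\theta$. If $n+T\le p+1$, none of them has bounded variance on $\cS_\theta$. Otherwise,
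\[
\min_{\text{policies}}\ \sup_{\bS\in\cS_\theta}\Var(X_T)=\frac{(X_\tg-r^TX_0)^2}{\Pi-1}.
\]
The minimum is attained by the policy that does not trade while $m=n+t\le p$ and then uses
\begin{equation}\label{eq:minimax}
\bv_t=\frac{\theta^{(m)}}{1+\theta^{(m)}}\,(\lambda-G_t)\,\hat\bw_m,\qquad
\lambda=\frac{(r^{-T}X_\tg-X_0)\,\Pi}{\Pi-1}.
\end{equation}
\end{theorem}

With a known mean, the RRMV policies for the target $X_\tg$ satisfy $\E[X_T\mid\cH]=X_\tg$, and so does \eqref{eq:minimax}. For such policies the theorem says that $\sup_{\cS_\theta}\E[\SR^{-2}]\ge T/(\Pi-1)$, with equality for \eqref{eq:minimax}. The optimal policy needs no reference and does not shrink the portfolio direction. It updates the estimate and lowers the feedback gain.

\begin{corollary}\label{cor:asym}
Fix $\theta>0$.

(a) If $n\to\infty$, $p/n\to c$ and $T$ is fixed, then $\Pi\to(1+\theta(1-c)_+)^T$.

(b) If $n\to\infty$, $p/n\to c$ and $T/n\to\tau$, then $n^{-1}\log\Pi\to\int_1^{1+\tau}\log(1+\theta(1-c/s)_+)\,ds$.

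(c) If $n$ and $p$ are fixed and $T\to\infty$, then $T^{dg}\,\Pi/(1+\theta)^T$ has a finite positive limit.
\end{corollary}

For illustration, take $\theta=1/4$ with the values $n=120$ and $T=6$ used by \citet{DGW}. The minimax frontier has slope $0.94$, $0.69$, $0.33$ and $0$ times the known-parameter slope for $p=10$, $48$, $100$ and $280$. These are worst-case figures, and structural knowledge of $\bS$ may allow more.

Knowing $\theta$ matters little when $T$ is small compared with $n-p$. Let $1/\hat\theta$ be the average of $\xi_d^2,\dots,\xi_{n-1}^2$, and use $\hat\theta$ in the feedback gain of \eqref{eq:minimax}. Given $\hat\theta$, this multiplies $\E(\lambda-G_T)^2$ by at most $\exp\{T(\hat\theta-\theta)^2/\theta\}$, and $(\hat\theta-\theta)^2=O_{\PP}(1/(n-p))$.

\subsection{Scenario (ii): known $\theta$ and several references}

Let $\bw_1,\dots,\bw_K$ be distinct reference portfolios with $\bmu^\top\bw_j=1$. Let $\cS_j(\delta)$ be the set of $\bS\in\cS_\theta$ at which $\bw_j$ is efficient and all tracking errors $\|\bw_i-\bw_k\|_{\bS}$ are at most $\delta$. Given positive weights $\pi_j$ summing to one and a learning rate $\eta$, consider the policy
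\begin{equation}\label{eq:ew}
\bv_t=g(1-G_t)\sum_jq_{j,t}\bw_j,\qquad
q_{j,t}\propto\pi_j\exp\Big\{-\frac{\eta\theta}{2}\sum_{s=0}^{t-1}(\bw_j^\top\bP_s-1)^2\Big\},\qquad\sum_jq_{j,t}=1.
\end{equation}

\begin{theorem}\label{thm:kraft}
Let $\theta>0$ and $\alpha\ge1$, with $\alpha\ne1+1/\theta$. There is $\delta>0$, depending only on $\alpha$ and $\theta$, for which the following holds for all $n$, $p$ and $K$.

(a) If $\alpha<1+1/\theta$, the policy \eqref{eq:ew} with $\eta=\alpha/(\alpha+2)$ satisfies
\[
e_T^2\ge\pi_j^{2/\alpha}-(1+\theta)^{-T}\qquad\text{for all $T$, all $j$ and all $\bS\in\cS_j(\delta)$}.
\]

(b) If $\alpha>1+1/\theta$ and the matrices $\bS_j\in\cS_j(\delta)$ have the same $\bC$ in \eqref{eq:reg}, then
\[
\limsup_{T\to\infty}\ \sup_{\text{policies},\ \cH}\ \sum_{j=1}^Ke_T(\bS_j,\cH)^\alpha\le1 .
\]
\end{theorem}

Matrices as in (b) always exist, since $\bC$ can be taken small. Hence the best efficiency that can be guaranteed on $\bigcup_j\cS_j(\delta)$ tends to $K^{-g}$ as $T\to\infty$ and then $\delta\to0$. The constraint has the form of Kraft's inequality for code lengths. In this limit, each bit of ignorance about the efficient portfolio multiplies the Sharpe ratio by $2^{-g}$.

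The critical learning rate is $1/(1+2g)$, whereas Bayes' rule corresponds to $\eta=1$. The reason is that the variance of terminal wealth comes from paths with unusually large shortfalls. When returns are weighted by the squared shortfall, the second moment of the regression residual is inflated by the factor $1+2g$.

\subsection{Scenario (iii): unknown $\theta$}

Fix a compact interval $\Theta\subset(0,\infty)$ and put $m_0=\max(n,p+1)$. The following policy does not trade while $m=n+t<m_0$, and then uses
\begin{equation}\label{eq:adaptive}
\bv_t=\frac{\hat\theta_m}{1+\hat\theta_m}(1-G_t)\,\hat\bw_m,\qquad
\hat\theta_m=\arg\max_{s\in\Theta}\sum_{i=m_0}^{m-1}\Big\{\log(1+s)+\frac12\log s-\frac s2\xi_i^2\Big\}.
\end{equation}
The initial value $\hat\theta_{m_0}$ is any fixed point of $\Theta$. The term $\log(1+s)$ makes the estimator inconsistent by design. An interior maximizer equates the average of the $\xi_i^2$ to $1/s+2/(1+s)$, which is the inflated second moment described above.

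\begin{theorem}\label{thm:rate}
Fix $n\ge0$, $p\ge2$ and $\epsilon>0$, and let $\Gamma$ be given by \eqref{eq:Gamma}.

(a) For every sequence of policies, $\PP_*\{e_T\ge T^{-\Gamma(\theta)+\epsilon}\}\to0$ as $T\to\infty$.

(b) For every $\bS$ with $\theta\in\Theta$, the policy \eqref{eq:adaptive} satisfies $\E R_T=O(T^{2\Gamma(\theta)+\epsilon})$. Consequently, $\PP\{e_T\ge T^{-\Gamma(\theta)-\epsilon}\}\to1$.
\end{theorem}

The density behind $\PP_*$ may be concentrated on well-conditioned matrices at which a given reference is almost efficient. Even this knowledge leaves the exponent unchanged.

The first term of $\Gamma$ agrees with both earlier theorems. After $T$ periods about $K=T^{d/2}$ portfolios can be told apart, and $K^{-g}=T^{-dg/2}$ is the loss in Corollary~\ref{cor:asym}(c). The second term is the cost of learning $\theta$.

\section{Conclusion}\label{sec:concl}

For Gaussian returns with a known mean, and a fixed number of assets, an unknown covariance matrix costs a polynomial factor in the long-horizon Sharpe ratio. We identified its exponent. For known $\theta$ we also found the exact minimax frontier and the sharp tradeoff among nearby reference portfolios. The impossibility statements remain valid for an investor who must also estimate the mean or who faces trading constraints, but the matching policies use the known mean and unconstrained trading.

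Two questions remain open here. We do not know whether the guarantee $K^{-g+o(1)}$ holds for large $K$ without the condition on tracking errors. We also have not determined the best typical conditional Sharpe ratio when $p$, $n$ and $T$ grow proportionally. In that regime Theorem~\ref{thm:frontier} settles only the criterion that averages over the history.

\clearpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs for Section 2}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) Put $a=\bv_t^\top\bmu$. By Cauchy--Schwarz, $\bv_t^\top\bS\bv_t\ge a^2/\theta$. The conditional expectation is therefore at least $(\lambda-G_t-a)^2+a^2/\theta$. Minimize over $a$.

(b) Minimize the quadratic $c\mapsto\E(1-cG)^2$.

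(c) Parts (a) and (b) give $1+T\,\SR^2\le(1+\theta)^T$. The lower bound is trivial unless $R_T<(1+\theta)^T$. In that case the conditional mean is positive, and (b) gives $1+T\,\SR^2\ge(1+\theta)^T/R_T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frozen}}\label{sec:frozenproof}
\begin{proof}
Fix $\cH$ and $\bC$. At time $t$ the policy trades in a fixed subspace of dimension at most two. The vectors $\bb$ for which $(1,-\bb)$ lies in this subspace are contained in a line $\mathcal L_t\subset\mathbb R^d$. The largest squared Sharpe ratio in the subspace is thus at most
\[
\theta'_t=\frac{\theta}{1+\theta\,\mathrm{dist}_{\bC}(\bbe,\mathcal L_t)^2}.
\]
Lemma~\ref{lem:basic}(a) holds at time $t$ with $\theta'_t$ in place of $\theta$. Lemma~\ref{lem:basic}(b) then gives
\[
e_T^2\le\frac{\prod_t(1+\theta'_t)-1}{(1+\theta)^T-1}\le\prod_{t=0}^{T-1}\frac{1+\theta'_t}{1+\theta}.
\]
Let $B$ be a compact set of pairs $(\theta,\bbe)$. The part of $B$ where $\bbe$ is within distance $s$ of a given line has measure $O(s^{d-1})$, uniformly over lines. By Markov's inequality, so does the part where $\bbe$ is within distance $s$ of at least half of the $T$ lines. On the rest of $B$ we have $e_T\le\exp(-c_sT)$, where $c_s>0$ depends only on $s$ and $B$. Since $d\ge2$, the measure of $B\cap\{e_T>\exp(-cT)\}$ tends to zero as $c\downarrow0$, uniformly in $T$ and the policy.

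Under $\PP_*$, the conditional law of $(\theta,\bbe)$ given $(\cH,\bC)$ almost surely has a density. The conditional probability of the event therefore tends to zero with the same uniformity. Dominated convergence completes the proof.
\end{proof}

\section{Proofs for Section 3}

We use three classical results.
\begin{enumerate}
\item A statistic whose law does not depend on the parameter is independent of a complete sufficient statistic \citep{Basu}. For a centered Gaussian sample, $\bA_m$ is complete and sufficient for $\bC$.
\item If $\bC=\bI$ and $m\ge d$, each diagonal entry of $\bA_m^{-1}$ is distributed as $1/\chi^2_{m-d+1}$. Thus $\E\tr\bA_m^{-1}$ equals $d/(m-p)$ for $m>p$ and is infinite otherwise.
\item A solvable group acting by continuous affine maps on a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point \citep{Day}.
\end{enumerate}

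\subsection{Proof of Lemma~\ref{lem:indep}}
\begin{proof}
Condition on all the $\bZ_i$. The $\xi_m$ are then jointly Gaussian and centered, with variance $1/\theta$. For $k<m$, the variable $\xi_k$ is a linear function of $Y_1,\dots,Y_m$ whose coefficient vector is orthogonal to the columns of the design matrix. It is therefore uncorrelated with $\hat\bbe_m$ and $Y_{m+1}$, and hence with $\xi_m$. So the $\xi_m$ are i.i.d.\ and independent of the $\bZ_i$.

The vector $(L_d,\dots,L_{m-1})$ is a function of $\bZ_1,\dots,\bZ_m$ that is unchanged by a common invertible linear map. Its law does not depend on $\bC$. By Basu's theorem it is independent of $\bA_m$, hence of $(\bA_m,\bZ_{m+1})$, and hence of $L_m$. Finally, taking $\bC=\bI$ gives $\E L_m=1+d/(m-p)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:asym}}
\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
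\emph{Step 1: the policy \eqref{eq:minimax}.} Its shortfall is
\[
\lambda-G_T=\lambda\prod_m\frac{1-\theta^{(m)}\sqrt{L_m}\,\xi_m}{1+\theta^{(m)}},
\]
where the product runs over the periods in which it trades. By Lemma~\ref{lem:indep} the factors are independent, and each has mean and second moment $1/(1+\theta^{(m)})$. Thus $\E G_T=\lambda(1-1/\Pi)$ and $\Var(G_T)=\lambda^2(\Pi-1)/\Pi^2$. These are the stated mean and variance.

If $\theta^{(m)}$ is replaced by $s>0$, the second moment of a factor is multiplied by
\[
1+\frac{(s-\theta^{(m)})^2}{\theta^{(m)}(1+s)^2}.
\]
This proves the remark after Corollary~\ref{cor:asym}, since $\hat\theta$ is independent of $\xi_m$ and $L_m$ for $m\ge n$.

\emph{Step 2: a compact set of policies.} For the lower bound, scale the target gain to one. Suppose that the set
\[
\cK=\{G_T:\ \E G_T\ge1\text{ and }\Var(G_T)\le v\text{ for all }\bS\in\cS_\theta\}
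\]
is nonempty for some finite $v$. All laws of the data are equivalent to Lebesgue measure. We regard $\cK$ as a subset of $L^2$ of the law with $\bbe=\mathbf 0$ and $\bC=\bI$. It is convex, and Lemma~\ref{lem:basic} gives $\E G_T^2\le(1+\theta)^Tv$ under every $\bS\in\cS_\theta$.

Lemma~\ref{lem:basic}(a) with $\lambda=0$ gives $\E G_t^2\le(1+\theta)^{T-t}\E G_T^2$. Also, $\E(G_{t+1}-G_t)^2\ge\E\|\bv_t\|_{\bS}^2$. Applied to differences of policies, these bounds show that $G_T$ determines the policy almost everywhere, and that an $L^2$ limit of terminal gains is a terminal gain.

A convergent sequence in $\cK$ has a subsequence that converges almost everywhere. Under each $\bS$ this subsequence is bounded in $L^2$, so its means converge, and Fatou's lemma preserves the variance bound. Hence $\cK$ is closed, and therefore weakly compact.

\emph{Step 3: an invariant policy.} Consider the maps
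\[
(1+Y,\bZ)\mapsto(1+Y+\bb^\top\bZ,\ \mathbf B\bZ),\qquad\text{$\mathbf B$ invertible and upper triangular},
\]
applied to all observations at once. They form a group of upper triangular matrices, which is solvable. The group fixes $\bmu$ and acts transitively on $\cS_\theta$. Composition with a group element is thus an affine map of $\cK$ into itself.

This map is weakly continuous. Indeed, on the bounded set $\cK$ the weak topology is generated by Lebesgue integrals against bounded functions of compact support, and the group preserves this class of functions. The fixed point theorem now yields $G_T\in\cK$ that is almost everywhere invariant under each group element. Since $G_T$ determines the policy and the group fixes $\bmu$, each $G_t$ and each $\bv_t^\top\bmu$ is invariant in the same sense.

\emph{Step 4: the bound for an invariant policy.} Take $\bC=\bI$, fix $t$, and write $\bv_t=(a,\mathbf c)$, where $a=\bv_t^\top\bmu$. For every real $\lambda$,
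\begin{equation}\label{eq:inv}
\E(\lambda-G_{t+1})^2=\E(\lambda-G_t-a)^2+\E a^2/\theta+\E\|a\bbe+\mathbf c\|^2 .
\end{equation}
The first three expectations are finite and, by invariance, do not depend on $\bbe$. The same is then true of the last. The law of $(a,\bA_m)$ does not depend on $\bbe$ either.

Average over $\bbe\sim\mathcal N(\mathbf 0,\bI/s)$. The posterior covariance given $\cF_t$ is $(\theta\bA_m+s\bI)^{-1}$, so
\[
\E\|a\bbe+\mathbf c\|^2\ge\E\big[a^2\tr(\theta\bA_m+s\bI)^{-1}\big].
\]
In the family with $\bbe=\mathbf 0$ and arbitrary $\bC$, the law of $a$ is constant and $\bA_m$ is complete and sufficient. So $a$ is independent of $\bA_m$.

Let $s\downarrow0$. If $m\le p$, the expected trace diverges, which forces $a=0$. If $m>p$, the last two terms of \eqref{eq:inv} sum to at least
\[
\frac{\E a^2}{\theta}\Big(1+\frac d{m-p}\Big)=\frac{\E a^2}{\theta^{(m)}} .
\]
In both cases, minimizing over $a$ pointwise gives $\E(\lambda-G_{t+1})^2\ge\E(\lambda-G_t)^2/(1+\theta^{(m)})$. Hence $\E(\lambda-G_T)^2\ge\lambda^2/\Pi$ for all $\lambda$. Lemma~\ref{lem:basic}(b) yields $1\le(\E G_T)^2\le(\Pi-1)v$. This is the lower bound, and it is impossible if $n+T\le p+1$, when $\Pi=1$.
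\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Part (a) is immediate, and (b) is the limit of a Riemann sum. For (c), use $1+\theta^{(m)}=(1+\theta)\{1-dg/(m-1)\}$ for $m>p$ and take logarithms.
\end{proof}

\subsection{A one-period lemma}\label{sec:one}

We now compare models with the same $\bC$. A linear change of $\bZ$ makes $\bC=\bI$. Write $\bth=(\theta,\bbe)$, and let $f_{\bth}$ be the density of a return $\bx=(1+y,\bz)$. Define
\[
h_{\bth}=(1+\theta)f_{\bth},\qquad \bu_{\bth}=g\,(1,-\bbe),\qquad
\nu_{\bth}=(1-\bu_{\bth}^\top\bx)^2h_{\bth}.
\]
Put $\xi=y-\bbe^\top\bz$ and $\psi(s)=\log(1+s)+\frac12\log s$. Up to a term free of $\bth$, the function $\ell=\log h_{\bth}$ equals $\psi(\theta)-\theta\xi^2/2$.

Since $\nu_{\bth}=(1-\theta\xi)^2f_{\bth}/(1+\theta)$, it is a probability density. Under it, $\bz$ is standard Gaussian and independent of $\xi$, and
\[
\E_\nu[\theta\xi^2]=1+2g,\qquad \E_\nu[\theta^2\xi^4]=3+12g .
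\]
The gradient in $\bth$ is $\nabla\ell=\big((1+2g-\theta\xi^2)/(2\theta),\ \theta\xi\bz\big)$, so $\E_\nu\nabla\ell=\mathbf 0$. With $J(\theta)=-\psi''(\theta)=(1+2g^2)/(2\theta^2)$, the same moments give
\[
\bJ:=-\E_\nu\nabla^2\ell=\diag\big(J(\theta),\ \theta\bI\big),\qquad
\bV:=\E_\nu[\nabla\ell\,\nabla\ell^\top]=\diag\big(\Lambda_\theta J(\theta),\ \Lambda_\beta\theta\bI\big),
\]
where
\begin{equation}\label{eq:Lambda}
\Lambda_\theta=1+\frac{4g(1-g)}{1+2g^2},\qquad \Lambda_\beta=1+2g,\qquad
(\Lambda_\theta-1)+d(\Lambda_\beta-1)=4\Gamma .
\end{equation}
Both $\Lambda_\theta$ and $\Lambda_\beta$ lie in $(1,3)$.

Fix $\theta_0>0$. A \emph{$\delta$-family} is a finite set of points $\bth_j=(\theta_j,\bbe_j)$, of diameter at most $\delta$ and with $|\theta_j-\theta_0|\le\delta$, whose indices are partitioned into groups $I$. Let $q$ be a positive probability vector on the indices. Define
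\[
\bar\bth=\sum_jq_j\bth_j,\qquad \br_j=\bth_j-\bar\bth,\qquad
\bM=\sum_jq_j\br_j\br_j^\top,\qquad\sigma^2=\tr\bM .
\]
Split $\bM=\bM_1+\bM_2$ into the average covariance within groups and the covariance of the group means. For $\eta_1,\eta_2\in[1/3,1]$, and with $h_j=h_{\bth_j}$, let
\[
F=\Big\{\sum_Iq(I)\Big(\sum_{j\in I}q(j\mid I)\,h_j^{\eta_1}\Big)^{\eta_2/\eta_1}\Big\}^{1/\eta_2}.
\]
Two exponents are needed because $\Lambda_\theta$ and $\Lambda_\beta$ differ in general.

\begin{lemma}\label{lem:one}
There are $\delta_0,c_0>0$, depending only on $\theta_0$, such that the following holds for every $\delta$-family with $\delta\le\delta_0$. Here $\bV$ and $\bJ$ are evaluated at $\theta_0$.

(a) For every $\bu\in\mathbb R^p$,
\[
\int(1-\bu^\top\bx)^2F\,d\bx\ge1+\frac12\sum_{i=1}^2\tr\{\bM_i(\eta_i\bV-\bJ)\}-c_0\delta\sigma^2 .
\]

(b) If $\eta_1=\eta_2=\eta$ and $\bM'=\eta\br_j\br_j^\top+(1-\eta)\bM$, then
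\[
\int(1-\bu_{\bar\bth}^\top\bx)^2h_j^\eta F^{1-\eta}\,d\bx\le1+\frac12\tr\{\bM'(\eta\bV-\bJ)\}+c_0\delta\tr\bM' .
\]
\end{lemma}

\begin{proof}
Evaluate $f$, $h$, $\nu$, $\xi$ and the derivatives of $\ell$ at $\bar\bth$. Write $O_k(x)$ for a function whose $L^k(f)$ norm is $O(x)$. Only $k\le48$ is needed, and all constants depend only on $\theta_0$.

\emph{Step 1: expansion of $F$.} Put $r_j=\|\br_j\|\le\delta$ and $\zeta_j=(\bbe_j-\bar\bbe)^\top\bz$. Then
\[
D_j:=\log\frac{h_j}h=\psi(\theta_j)-\psi(\bar\theta)-\tfrac12(\theta_j-\bar\theta)\xi^2+\theta_j\big(\xi\zeta_j-\tfrac12\zeta_j^2\big).
\]
Under $f$, the variable $\zeta_j$ is centered Gaussian with variance at most $r_j^2$. For small $\delta_0$ it follows that
\begin{equation}\label{eq:D}
D_j=\br_j^\top\nabla\ell+\tfrac12\br_j^\top\nabla^2\ell\,\br_j+O_k(r_j^3),\qquad \exp|D_j|=O_k(1),
\end{equation}
where the first two terms are $O_k(r_j)$ and $O_k(r_j^2)$.

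Regard $D$ as a random variable on the indices, and for $s\in[0,1]$ put
\[
\chi_I(s)=\eta_1^{-1}\log\E_q[\exp(\eta_1sD)\mid I],\qquad
\chi(s)=\eta_2^{-1}\log\E_q\exp(\eta_2\chi_I(s)).
\]
Then $\chi(0)=0$ and $F/h=\exp\chi(1)$. Define the probability vector
\[
q_j^s=q_j\exp\{\eta_1(sD_j-\chi_I)+\eta_2(\chi_I-\chi)\},\qquad j\in I .
\]
Differentiation gives
\[
\chi'=\E_{q^s}D,\qquad
\chi''=\eta_1\E_{q^s}\Var_{q^s}(D\mid I)+\eta_2\Var_{q^s}\big(\E_{q^s}[D\mid I]\big).
\]
One more differentiation produces products of moments and conditional moments of $D$ of total order three. By H\"older's inequality, each is at most $\E_{q^s}|D|^3$ in absolute value. Hence $|(\exp\chi)'''|$ is at most a constant times $\exp(\chi)\sum_jq_j^s|D_j|^3$.

Jensen's inequality gives $\exp(\pm\chi_I)\le\E_q[\exp|D|\mid I]$ and $\exp(\pm\chi)\le\E_q\exp|D|$. These functions are therefore $O_k(1)$. By the inequalities of H\"older and Minkowski,
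\[
(\exp\chi)'''=O_4\Big(\sum_jq_jr_j^3\Big)=O_4(\delta\sigma^2)\qquad\text{uniformly in }s.
\]
Since $\sum_jq_j\br_j=\mathbf 0$, equation \eqref{eq:D} gives $\chi'(0)=\frac12\tr(\bM\nabla^2\ell)+O_8(\delta\sigma^2)$ and $\chi'(0)^2=O_4(\sigma^4)$. Replacing $D_j$ by $\br_j^\top\nabla\ell$ in $\chi''(0)$ changes it by $O_4(\delta\sigma^2)$, by Cauchy--Schwarz. Taylor's formula now yields
\begin{equation}\label{eq:F}
\phi:=\frac Fh-1=\tfrac12\tr(\bM\nabla^2\ell)+\tfrac12\nabla\ell^\top(\eta_1\bM_1+\eta_2\bM_2)\nabla\ell+O_4(\delta\sigma^2),\qquad\phi=O_4(\sigma^2).
\end{equation}
We have $\nu/f=O_2(1)$. Moving from $\bar\theta$ to $\theta_0$ changes $\bV$ and $\bJ$ by $O(\delta)$ in operator norm. Therefore
\begin{equation}\label{eq:Ephi}
\E_\nu\phi=\frac12\sum_i\tr\{\bM_i(\eta_i\bV-\bJ)\}+O(\delta\sigma^2).
\end{equation}

\emph{Step 2: part (a).} Write $1-\bu^\top\bx=l_0+l$, where $l_0=1-\bu_{\bar\bth}^\top\bx$ and $l$ is linear. The vector $\bu_{\bar\bth}$ minimizes $\int(1-\bu^\top\bx)^2h$, so $\int l_0l\,h=0$. Put $b^2=\int l^2h$. An affine function of a Gaussian vector has $L^4$ norm at most $3^{1/4}$ times its $L^2$ norm. So \eqref{eq:F} and H\"older's inequality give
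\[
\int(l_0+l)^2F\ge1+\E_\nu\phi-O(\sigma^2)\,b+\{1-O(\sigma^2)\}\,b^2\ge1+\E_\nu\phi-O(\sigma^4).
\]
Now apply \eqref{eq:Ephi} and $\sigma\le\delta$.

\emph{Step 3: part (b).} The integral equals $\E_\nu[\exp(\eta D_j)(1+\phi)^{1-\eta}]$. By concavity of $x\mapsto x^{1-\eta}$, it is at most
\[
\E_\nu\exp(\eta D_j)+(1-\eta)\E_\nu\phi+(1-\eta)\E_\nu[(\exp(\eta D_j)-1)\phi].
\]
By \eqref{eq:D}, the first term is $1+\frac\eta2\br_j^\top(\eta\bV-\bJ)\br_j+O(\delta r_j^2)$. The last expectation is $O(\delta\sigma^2)$. Equation \eqref{eq:Ephi} gives the remaining term.
\end{proof}

\subsection{A multiperiod lemma}

For positive weights $\omega=(\omega_j)$ on a $\delta$-family, define
\[
\mathcal M(\omega)=\Big\{\sum_I\Big(\sum_{j\in I}\omega_j^{\eta_1}\Big)^{\eta_2/\eta_1}\Big\}^{1/\eta_2}.
\]

\begin{lemma}\label{lem:multi}
There is $\delta_1>0$, depending only on $\theta_0$, such that for each $\epsilon\in(0,1)$ the following holds for all $T\ge T_0(\theta_0,\epsilon)$. Take a $\delta_1$-family of $K$ points at mutual distances at least $\Delta$. Suppose that for some $c_1>0$,
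\begin{equation}\label{eq:cond}
\int(1-\bu^\top\bx)^2F\,d\bx\ge1+c_1\sigma^2\ \text{ for all $q$ and $\bu$},\qquad
(1+c_1\epsilon\Delta^2/2)^{T/2}\ge K^3 .
\end{equation}
Fix a history and a policy whose efficiencies $e_j$ at the points $\bth_j$ are all at least $\exp(-\delta_1T)$. Then
\[
\mathcal M(\omega)\le(1-\epsilon)^{-4}\sum_j\omega_je_j^{-2}\qquad\text{for all positive }\omega .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a common target.} The mean of $G_T$ may differ between models, so we first show that a single target serves for all of them. Let $m_j>0$ and $s_j$ be the mean and standard deviation of $G_T$ under $\bth_j$. Rescale the policy so that $\max_jm_j=1$. The definition of $e_j$ gives
\begin{equation}\label{eq:sd}
(1+\theta_j)^{T/2}s_j\le(1+o(1))/e_j .
\end{equation}
Here and below, $o(1)$ is uniform over families and policies.

Let $p_j$ be the joint density of the $T$ returns under $\bth_j$. By Cauchy--Schwarz,
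\[
|m_j-m_k|\int\sqrt{p_jp_k}\le\int\big(|G_T-m_j|+|G_T-m_k|\big)\sqrt{p_jp_k}\le s_j+s_k .
\]
The one-period Kullback--Leibler divergences are $O(\delta_1^2)$, so Jensen's inequality gives $\int\sqrt{p_jp_k}\ge\exp\{-O(\delta_1^2T)\}$. For large $T$ we obtain
\[
|1-m_j|\le(1+\theta_0)^{-T/2}\exp\{O(\delta_1T)\}.
\]
Put $N=\lceil T/2\rceil$. If $\delta_1$ is small enough, then $(1+\theta_j)^{N/2}|1-m_j|=o(1)$. Lemma~\ref{lem:basic}(a) gives $(1+\theta_j)^N\E_j(m_j-G_N)^2\le(1+\theta_j)^Ts_j^2$. Combine these bounds with \eqref{eq:sd}, the triangle inequality and $e_j\le1$. For large $T$, the shortfall at time $N$ under $\bth_j$ then satisfies
\begin{equation}\label{eq:RN}
R_{N,j}\le(1-\epsilon)^{-1}e_j^{-2}.
\end{equation}

\emph{Step 2: a potential.} Work under $\bth_1$, and define
\[
W_{j,t}=\omega_j\prod_{s=0}^{t-1}\frac{h_j(\bP_s)}{f_{\bth_1}(\bP_s)},\qquad
S_t=(1-G_t)^2\sum_jW_{j,t},\qquad \Psi_t=(1-G_t)^2\mathcal M(W_t).
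\]
By Lemma~\ref{lem:basic}(a), $S_t$ is a submartingale, and $\E S_N=\sum_j\omega_jR_{N,j}$.

Let $n_I=(\sum_{j\in I}W_{j,t}^{\eta_1})^{1/\eta_1}$. Define a probability vector $q_t$ by
\[
q_t(j\mid I)=(W_{j,t}/n_I)^{\eta_1},\qquad q_t(I)=(n_I/\mathcal M(W_t))^{\eta_2}.
\]
With $F$ built from $q_t$, we have $\mathcal M(W_{t+1})=\mathcal M(W_t)\,F(\bP_t)/f_{\bth_1}(\bP_t)$. Since $\eta_1,\eta_2\ge1/3$, we also have $W_{j,t}\ge q_{j,t}^3\,\mathcal M(W_t)$. Thus
\begin{equation}\label{eq:PsiS}
\Psi_t\le\big(\max_jq_{j,t}\big)^{-3}S_t\le K^3S_t .
\end{equation}

\emph{Step 3: stopping.} Let $\tau$ be the first time at which $\max_jq_{j,t}\ge1-\epsilon$, or $N$ if that is earlier. Before $\tau$,
\[
\sigma^2=\frac12\sum_{j,k}q_{j,t}q_{k,t}\|\bth_j-\bth_k\|^2\ge\frac{\Delta^2}2\Big(1-\sum_jq_{j,t}^2\Big)\ge\frac{\epsilon\Delta^2}2 .
\]
Put $b=1+c_1\epsilon\Delta^2/2$. By \eqref{eq:cond}, $\E[\Psi_{t+1}\mid\cF_t]\ge b\Psi_t$ on $\{t<\tau\}$. Hence $\mathcal M(\omega)=\Psi_0\le\E[b^{-\tau}\Psi_\tau]$.

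If $\tau<N$, then \eqref{eq:PsiS} gives $\Psi_\tau\le(1-\epsilon)^{-3}S_\tau$. If $\tau=N$, then \eqref{eq:PsiS} and \eqref{eq:cond} give $b^{-N}\Psi_N\le S_N$. Therefore
\[
\mathcal M(\omega)\le(1-\epsilon)^{-3}\E S_\tau\le(1-\epsilon)^{-3}\E S_N,
\]
and \eqref{eq:RN} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kraft}}
\begin{proof}
Write $\bw_j=(1,-\bbe_j)$, so that $\|\bw_j-\bw_k\|_{\bS}=\|\bbe_j-\bbe_k\|_{\bC}$. After normalizing $\bC=\bI$, the points $(\theta,\bbe_j)$ form a $\delta$-family with $\theta_0=\theta$. Use a single group and $\eta_1=\eta_2=\eta=\alpha/(\alpha+2)\in[1/3,1)$. On the $\bbe$ coordinates,
\[
\eta\bV-\bJ=\theta\{\eta(1+2g)-1\}\,\bI .
\]
This is negative definite if $\alpha<1/g=1+1/\theta$ and positive definite if $\alpha>1/g$.

(a) For small $\delta$, the integral in Lemma~\ref{lem:one}(b) is at most one. The weights in \eqref{eq:ew} obey $q_{j,t+1}=q_{j,t}\{h_j(\bP_t)/F(\bP_t)\}^\eta$, because the density of $\bZ$ cancels. The policy is $\bv_t=(1-G_t)\bu_{\bar\bth}$. Let $\bw_j$ be efficient, and put
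\[
\Phi_t=(1+\theta)^t(1-G_t)^2q_{j,t}^{-2/\alpha}.
\]
Since $2\eta/\alpha=1-\eta$,
\[
\E[\Phi_{t+1}\mid\cF_t]=\Phi_t\int(1-\bu_{\bar\bth}^\top\bx)^2h_j^\eta F^{1-\eta}\,d\bx\le\Phi_t .
\]
Thus $R_T\le\E\Phi_T\le\pi_j^{-2/\alpha}$. Apply Lemma~\ref{lem:basic}(c).

(b) For small $\delta\le\delta_1$, Lemma~\ref{lem:one}(a) gives the first condition in \eqref{eq:cond} for the family and all its subfamilies. The second condition holds for large $T$. Indices with $e_j<\exp(-\delta_1T)$ contribute $o(1)$ to the sum, so discard them. Apply Lemma~\ref{lem:multi} to the rest with $\omega_j=e_j^{\alpha+2}$. This gives
\[
\Big(\sum_je_j^\alpha\Big)^{1+2/\alpha}\le(1-\epsilon)^{-4}\sum_je_j^\alpha .
\]
Let $T\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(a)}
\begin{proof}
Fix $\cH$ and $\bC$, and normalize $\bC=\bI$. Fix a point $\bth_0=(\theta_0,\bbe_0)$ and a number $\gamma$ with $0<\gamma<\Gamma=\Gamma(\theta_0)$. We show that for a small cube $B$ centered at $\bth_0$, the fraction $x_T$ of its volume on which $e_T\ge T^{-\gamma}$ tends to zero. This suffices. Indeed, $\Gamma$ is continuous, so a finite covering shows that $\{e_T\ge T^{-\Gamma(\theta)+\epsilon}\}$ has vanishing measure in every compact set. We then pass to $\PP_*$ as in Section~\ref{sec:frozenproof}.

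The coordinates form two blocks, $\theta$ and $\bbe$. Label them $1$ and $2$ so that their constants from \eqref{eq:Lambda}, evaluated at $\theta_0$, satisfy $\Lambda_1\ge\Lambda_2$. Let $d_1$ and $d_2$ be their dimensions. Choose $\iota\in(0,1/2)$ so small that
\[
\Lambda_2-\iota>1\qquad\text{and}\qquad(1/2-\iota)(4\Gamma-p\iota)>2\gamma .
\]
Set $\eta_i=1/(\Lambda_i-\iota)$. Then $1/3<\eta_1\le\eta_2<1$.

Put two points in the same group when they agree on block~2. The matrix $\bM_1$ is then supported on block~1, where $\eta_1\bV-\bJ$ is positive definite. The matrix $\eta_2\bV-\bJ$ is positive definite on both blocks. If $B$ is small enough, Lemma~\ref{lem:one}(a) shows that every finite subset of $B$ is a $\delta_1$-family satisfying the first condition in \eqref{eq:cond}, with a common $c_1>0$.

Divide $B$ into $k^p$ equal cubes, where $k=\lfloor T^{1/2-\iota}\rfloor$. Take the point at the same relative position in each cube. By averaging over this position, we find a grid in which the set $E$ of points with $e_T\ge T^{-\gamma}$ has at least $x_Tk^p$ elements. We may assume $x_T>0$. The spacing is of order $1/k$, and $T/k^2\ge T^{2\iota}$. So the second condition in \eqref{eq:cond} holds for large $T$, with $1/2$ in place of $\epsilon$.

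Lemma~\ref{lem:multi}, applied to $E$ with $\omega\equiv1$, gives $\mathcal M(\omega)\le16|E|T^{2\gamma}$. There are at most $k^{d_2}$ groups and $\eta_2/\eta_1\ge1$, so Jensen's inequality gives
\[
\mathcal M(\omega)\ge k^{d_2/\eta_2}\big(|E|/k^{d_2}\big)^{1/\eta_1}.
\]
Divide by $|E|$, and use $0<1/\eta_1-1<2$ together with \eqref{eq:Lambda}:
\[
16T^{2\gamma}\ge k^{d_2(1/\eta_2-1)}\big(x_Tk^{d_1}\big)^{1/\eta_1-1}\ge x_T^2\,k^{4\Gamma-p\iota}.
\]
By the choice of $\iota$, this forces $x_T\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(b)}
\begin{proof}
The initial waiting period changes $\E R_T$ only by a constant factor and a fixed shift of $T$, so assume $n>p$. In this proof, write $\xi_t$ and $\hat\theta_t$ for $\xi_{n+t}$ and $\hat\theta_{n+t}$.

\emph{Step 1: reduction to a scalar problem.} We have
\[
1-G_T=\prod_{t<T}\frac{1-\hat\theta_t\sqrt{L_{n+t}}\,\xi_t}{1+\hat\theta_t}.
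\]
Condition on all the $|\xi_t|$, which determine all the $\hat\theta_t$. By Lemma~\ref{lem:indep}, the signs of the $\xi_t$ and the $L_{n+t}$ remain independent, and $\E L_{n+t}\le1+d/(t+1)$. Hence $\E R_T\le\E U_T$, where
\[
U_t=(1+\theta)^t\prod_{i<t}\frac{1+\{1+d/(i+1)\}\hat\theta_i^2\xi_i^2}{(1+\hat\theta_i)^2}.
\]
For $s\in\Theta$, put $k_s(\xi)=\psi(s)-s\xi^2/2$, $\dot k_s=\partial_sk_s$ and $h_s=(2\pi)^{-1/2}\exp k_s$. The density
\[
\tilde\nu_s(\xi)=\frac{1+s^2\xi^2}{(1+s)^2}\,h_s(\xi)
\]
is the symmetrized law of $\xi$ under $\nu$ in Section~\ref{sec:one}, at parameter $s$. Under it $\dot k_s$ has mean zero. At $s=\theta$ its variance is $\Lambda_\theta J(\theta)$.

\emph{Step 2: the likelihood ratio.} Let $N_t=\sum_{i<t}(k_{\hat\theta_t}-k_\theta)(\xi_i)$. Put
\[
D(s',s)=\psi(s)+\psi'(s)(s'-s)-\psi(s'),
\]
which is at least $c(s'-s)^2$ on $\Theta$ for some $c>0$. The first-order condition for $\hat\theta_t$ gives $\sum_{i<t}(k_{s'}-k_{\hat\theta_t})(\xi_i)\le-tD(s',\hat\theta_t)$ for all $s'\in\Theta$. Therefore
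\begin{equation}\label{eq:N}
N_t\ge ct(\hat\theta_t-\theta)^2,\qquad
N_{t+1}\le N_t+(k_{\hat\theta_t}-k_\theta)(\xi_t)+\Omega_t(\hat\theta_t,\xi_t),
\end{equation}
where $\Omega_t(s,\xi)=\max_{s'\in\Theta}\{(s'-s)\dot k_s(\xi)-(t+1)D(s',s)\}$. This function satisfies
\begin{equation}\label{eq:Omega}
0\le(t+1)\Omega_t\le\frac{\dot k_s^2}{4c},\qquad
h_s\exp\Omega_t\le\max_{s'\in\Theta}h_{s'},\qquad
\limsup_{t\to\infty,\ s\to\theta}(t+1)\Omega_t\le\frac{\dot k_\theta^2}{2J(\theta)} .
\end{equation}
The second bound follows from $\Omega_t\le\Omega_0$. The third holds for each $\xi$, because the maximizer is within $|\dot k_s|/\{c(t+1)\}$ of $s$.

\emph{Step 3: one period.} Fix $\kappa\in(0,1]$. By \eqref{eq:N},
\[
\E[U_{t+1}\exp(\kappa N_{t+1})\mid\xi_0,\dots,\xi_{t-1}]\le U_t\exp(\kappa N_t)\,Q_t(\hat\theta_t),
\]
where
\[
Q_t(s)=\int\frac{1+\{1+d/(t+1)\}s^2\xi^2}{(1+s)^2}\,h_\theta^{1-\kappa}(h_s\exp\Omega_t)^\kappa\,d\xi .
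\]
Let $Q(s)=\int(h_\theta/h_s)^{1-\kappa}\tilde\nu_s\,d\xi$. The inequality $\exp x\le1+x\exp x$ gives
\[
(t+1)\{Q_t(s)-Q(s)\}\le\int\frac{d\,s^2\xi^2+\kappa(t+1)\Omega_t\,(1+s^2\xi^2)}{(1+s)^2}\,h_\theta^{1-\kappa}(h_s\exp\Omega_t)^\kappa\,d\xi .
\]
By \eqref{eq:Omega}, the integrand is at most a fixed polynomial times $\max_{s'\in\Theta}h_{s'}$, which is integrable. The right side is thus bounded uniformly in $t$ and $s$. By the reverse Fatou lemma, its upper limit as $t\to\infty$ and $s\to\theta$ is at most
\[
\gamma_\kappa:=dg+\kappa\Lambda_\theta/2 .
\]

\emph{Step 4: iteration.} First take $\kappa=1$. Then $Q\equiv1$, so $Q_t\le1+O(1/(t+1))$. Hence $\E[U_t\exp N_t]$ grows at most polynomially.

Next take $\kappa\in(1-1/\Lambda_\theta,1)$. Expanding $\exp\{(1-\kappa)(k_\theta-k_s)\}$ under $\tilde\nu_s$ gives
\[
Q(s)=1+\tfrac12(1-\kappa)J(\theta)\{(1-\kappa)\Lambda_\theta-1\}(s-\theta)^2+O(|s-\theta|^3).
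\]
So $Q(s)\le1$ near $\theta$. By Step~3 there is $\delta>0$ such that $Q_t(s)\le1+(\gamma_\kappa+\epsilon/2)/(t+1)$ when $|s-\theta|\le\delta$ and $t$ is large.

On the event $|\hat\theta_t-\theta|>\delta$, the factor $Q_t$ is bounded, and \eqref{eq:N} gives
\[
\exp(\kappa N_t)\le\exp\{N_t-(1-\kappa)c\delta^2t\}.
\]
By the bound for $\kappa=1$, this event makes an exponentially small contribution. Thus $y_t=\E[U_t\exp(\kappa N_t)]$ satisfies, for some $c'>0$ and all large $t$,
\[
y_{t+1}\le\Big(1+\frac{\gamma_\kappa+\epsilon/2}{t+1}\Big)y_t+O(\exp(-c't)).
\]
It follows that $\E R_T\le y_T=O(T^{\gamma_\kappa+\epsilon/2})$. As $\kappa\downarrow1-1/\Lambda_\theta$, we have $\gamma_\kappa\to dg+(\Lambda_\theta-1)/2=2\Gamma$. Hence $\E R_T=O(T^{2\Gamma+\epsilon})$. Markov's inequality and Lemma~\ref{lem:basic}(c) give the statement about $e_T$.
\end{proof}

\end{document}
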